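# Learning Without a Common Clock: Consistency and Equilibrium Selection in Generic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learning procedure is *speed-independent* if its stochastically stable outcomes are the same however fast the players revise relative to one another. We study such procedures in finite games with generic payoffs. Each player revises on his own Poisson clock, sees only his own payoff, may start in any internal state, and is not told who else is playing. On any countable class of games, a solution concept is selected by a speed-independent procedure if and only if it is *consistent* in the sense of Peleg and Tijs. On other classes consistency is necessary and a robust form of it is sufficient. Finite memory is enough in both cases. It follows that, on the class of games with a pure Nash equilibrium, the set of all pure equilibria can be selected but no refinement of it can, efficiency included. On potential games with a unique potential maximizer, that maximizer is the only possible single-valued equilibrium selection. Efficient selection becomes possible if the players know their number, if their speed ratios are bounded, or if their initial states can be prescribed.

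JEL: C72, C73, D83

## 1. Learning in systems that keep no common time

The members of a distributed system rarely adapt at the same pace. A router may change its settings many times a second, while the firm that owns the next link reconsiders its own once a year. Neither need know that the other exists. One would like to give such agents learning rules whose long-run outcome is good whatever their relative speeds turn out to be.

When time is shared, a great deal can be done with very little information. Players who observe nothing but their own payoffs can learn Nash equilibrium (Foster and Young, 2006; Young, 2009) or maximize total welfare (Marden, Young, and Pao, 2014). Pradelski and Young (2012) showed that they can also choose among equilibria. In every generic game with a pure equilibrium, their rule spends almost all its time at a pure equilibrium of greatest welfare, even if that equilibrium is risk dominated. The worst-case loss from decentralization is then measured by the best equilibrium rather than the worst.

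Pradelski and Young also show that their result survives when agents experiment at different rates. In that extension, however, all agents count the same periods, and the ratios of their rates stay fixed as the noise vanishes. This leaves a form of coordination in place. We ask what can be selected when it is removed.

The answer is an axiom from a different part of game theory. Freeze some players at the actions that a solution prescribes, and consider the game left to the others. The solution is *consistent* if the remaining actions solve this reduced game (Peleg and Tijs, 1996). We show that on countable classes of generic games, the solutions that can be learned independently of speeds, from arbitrary initial states, are exactly the consistent ones. A continuity condition extends the result to other classes.

Necessity has a short explanation: a very slow player is indistinguishable from a fixed feature of the environment. Most of the paper is devoted to sufficiency. A single finite automaton per player must work for all speeds at once. It can never count on being heard, since another player may sleep through any finite sequence of its actions. We nevertheless construct automata that find the prescribed outcome within a time that, measured on the slowest clock, does not depend on the speeds.

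The characterization settles the status of the familiar selection criteria. A procedure that reaches pure equilibrium at all speeds, in every generic game that has one, must be able to sustain *every* pure equilibrium. If it need only cope with potential games it can select a single equilibrium, but then it must select the potential maximizer. The prediction of log linear learning (Blume, 1993) is thus forced on a designer who is free to choose the noise, the memory, and the behavior.

## 2. The learning model

There is a pool of potential players $1,2,\dots$. Player $i$ has a finite action set $A_i$ with $|A_i|\ge2$, and infinitely many players have exactly two actions. A *game* $G$ consists of a finite nonempty set $J$ of players and payoff functions $u_i$ on $A_J=\prod_{j\in J}A_j$. It is *generic* if each $u_i$ is one-to-one. All games in this paper are generic, and all equilibria are pure.

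**Reduced game.** For $\emptyset\ne S\subseteq J$ and $a\in A_J$, the game $G^{S,a}$ has players $S$ and payoffs $u_i(\cdot,a_{J\setminus S})$. We write $G'\prec G$ if $G'=G^{S,a}$ for some $a$ and some $S\neq J$, and $G'\preceq G$ if equality is allowed. These relations are transitive.

**Rule.** A *rule* gives each potential player a set of states, an action for each state, and a transition probability that depends on his state and on one observed payoff. It has *finite memory* if the state sets are finite. A player's behavior may depend on his own label, but not on which other players are present.

Player $i$ has an independent Poisson clock of rate $r_i>0$, his *speed*. When it ticks, he observes his current payoff $u_i(a(t))$ and draws a new state. Between ticks he holds his action and observes nothing. The rule is therefore completely uncoupled, and it does not depend on the speeds.

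**Weight.** The *weight* of a profile $a$ is the largest long-run share of time that it can receive:

$$w(G,r;a)=\lim_{\tau\to\infty}\ \sup_z\ E_z\Big[\frac1\tau\int_0^\tau \mathbf 1\{a(t)=a\}\,dt\Big],\tag{1}$$

where $z$ ranges over joint initial states. By the Markov property, $\tau$ times the supremum is subadditive in $\tau$. Hence the limit exists and equals the infimum over $\tau$. Clearly $\sum_a w(G,r;a)\ge1$. With finite memory, the weight is the largest probability that a stationary distribution gives to $a$. With infinite memory, it also counts outcomes that suitable initial states sustain for arbitrarily long.

**Stochastic stability.** A *procedure* is a sequence of rules indexed by $k=1,2,\dots$, with weights $w_k$. One may think of $1/k$ as the noise level. Given a sequence of speed vectors $r^k$, a profile $a$ is *stochastically stable* in $G$ if $\limsup_k w_k(G,r^k;a)>0$. Such a profile always exists.

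Letting the speeds vary with $k$ expresses the idea that the rule is chosen first and the speeds afterwards. With fixed speeds and a unique stationary distribution, the definition is the usual one.

**Implementation.** A *solution* $\varphi$ on a class of games $\mathcal D$ assigns a nonempty set of profiles $\varphi(G)$ to each $G\in\mathcal D$. A procedure *secures* $\varphi$ if, for every $G\in\mathcal D$ and every sequence of speeds, all stochastically stable profiles lie in $\varphi(G)$. It *implements* $\varphi$ if the stochastically stable set always equals $\varphi(G)$.

Thus a procedure is speed-independent on $\mathcal D$ exactly when it implements some solution. For single-valued solutions, securing and implementing are the same thing. The procedure may be tailored to $\mathcal D$ and $\varphi$, but not to the particular game.

## 3. Discussion

It is well known that timing affects learning. Friedman and Shenker (1998) observed that a slow learner can act as a Stackelberg leader. They argued that a broad class of asynchronous learners justifies only solution concepts much weaker than Nash equilibrium. Marden and Shamma (2012) and Alós-Ferrer and Netzer (2015) study how the predictions of particular noisy dynamics depend on the revision process. Yongacoglu, Arslan, and Yüksel (2023) obtain equilibrium play in weakly acyclic games without synchronized updates. These papers start from a rule or a behavioral class. We allow every rule, and ask which predictions any of them can deliver uniformly in the speeds.

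The requirement of arbitrary initial states is known in computer science as self-stabilization. Jaggard, Lutz, Schapira, and Wright (2014) study it for synchronous uncoupled dynamics and propose asynchronous environments as a direction for research. The closest negative result is due to Shah and Marden (2026). They show that no completely uncoupled rule maximizes welfare in all interdependent games when one player never moves. Their argument uses payoff ties, which let the frozen player cut the others off from one another. Here there are no ties, and everybody follows the rule.

Consistency for strategic games is due to Peleg and Tijs (1996). The fact that it leaves no room for refinements of Nash equilibrium, and the device of adding a player to make a given equilibrium unique, come from Peleg, Potters, and Tijs (1996) and Norde, Potters, Reijnierse, and Vermeulen (1996). The first of these also treats potential maximizers. Lemma 5 below adapts their device to generic payoffs. Our contribution is to show that the axiom is equivalent to a property of learning.

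Our result on potential games can be compared with Ui (2001), who singles out the potential maximizer by robustness to incomplete information. It also complements Bergin and Lipman (1996), who show that freedom to choose the noise ordinarily permits any selection.

Three ingredients of the construction have precedents. Babichenko (2012) has players communicate through generic payoffs. Leslie and Collins (2003) assign players separated time scales, whereas our players must create the separation themselves. Lemma 3(c) is a form of Richardson extrapolation.

## 4. Statement of the main results

**Consistency.** A solution $\varphi$ on $\mathcal D$ is *consistent* if $a_S\in\varphi(H^{S,a})$ whenever $H\in\mathcal D$, $a\in\varphi(H)$, and $H^{S,a}\in\mathcal D$.

**Robust consistency.** It is *robustly consistent* if every $G\in\mathcal D$, with player set $J$, admits a $\delta>0$ with the following property. If $H\in\mathcal D$, $a\in\varphi(H)$, and the payoffs of $H^{J,a}$ are within $\delta$ of those of $G$, then $a_J\in\varphi(G)$.

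The second condition implies the first. If $\mathcal D$ is closed under reduction, it amounts to consistency together with upper semicontinuity.

**Theorem 1.** *Let $\varphi$ be a solution on a class $\mathcal D$ of generic games.*

*i) If some procedure implements $\varphi$, then $\varphi$ is consistent.*

*ii) If $\varphi$ is consistent and $\mathcal D$ is countable, or if $\varphi$ is robustly consistent, then a finite-memory procedure implements $\varphi$.*

Let $\mathcal N$ be the class of generic games with a pure Nash equilibrium, and let $NE$ be the solution consisting of all such equilibria.

**Theorem 2.** *On the class $\mathcal N$:*

*i) A finite-memory procedure implements $NE$.*

*ii) If a procedure secures $NE$, then $w_k(G,r^k;a)\to1$ for every game $G$, every equilibrium $a$ of $G$, and all speeds $r^k$. Hence no procedure secures a proper refinement of $NE$, such as the Pareto undominated or the welfare-maximizing equilibria.*

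*iii) $NE$ is the only implementable solution that picks the best action in one-player games.*

Part (ii) implies that a finite-memory procedure whose stationary distributions are always unique cannot even secure $NE$ on $\mathcal N$.

Selection is possible on smaller classes. Let $\mathcal P$ be the class of generic exact potential games with a unique potential maximizer. Let $\mathcal C$ be the class of generic common-interest games, in which one profile is best for every player.

**Theorem 3.** *Let $\mathcal D=\mathcal P$ and let $a^*(G)$ be the potential maximizer, or let $\mathcal D=\mathcal C$ and let $a^*(G)$ be the profile that is best for everyone.*

*i) A finite-memory procedure implements $a^*$ on $\mathcal D$.*

*ii) If a procedure secures $NE$ on $\mathcal D$, then $w_k(G,r^k;a^*(G))\to1$ for all $G\in\mathcal D$ and all speeds. Hence $a^*$ is the only implementable single-valued equilibrium selection on $\mathcal D$.*

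## 5. Examples

**Example 1.** In the following game, player 1 chooses the row, player 2 the column, and player 3 the matrix.

| $a_3=0$ | A | B |
|---|---|---|
| **A** | 40, 40, 30 | 30, 10, 0 |
| **B** | 10, 30, 5 | 50, 50, 20 |

| $a_3=1$ | A | B |
|---|---|---|
| **A** | 29, 29, 29 | 27, 27, 27 |
| **B** | 28, 28, 33 | 26, 26, 26 |

When $a_3=0$, players 1 and 2 face the coordination game of Pradelski and Young's second example. Their rule selects the efficient equilibrium BB of that game over the risk-dominant AA.

The three-player game is a potential game whose only equilibrium is (A, A, 0). A procedure that finds this equilibrium even when player 3 is extremely slow must keep players 1 and 2 at AA for arbitrarily long periods in which player 3 does nothing. They will then also stay at AA, from suitable states, when player 3 does not exist.

The two-player game belongs to both $\mathcal P$ and $\mathcal C$. By theorem 3, a procedure that selects one equilibrium in every game of $\mathcal P$ must choose AA, and one that does so on $\mathcal C$ must choose BB. No procedure does both jobs.

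**Example 2.** Take a generic two-player game without a pure equilibrium, and a procedure under which a lone player learns his best action. If player 2 is slow enough, lemma 1 below shows that player 1 best responds at every stochastically stable profile. If player 1 is slow enough, player 2 does. The two stable sets are disjoint. Hence no criterion for choosing among disequilibrium profiles, including Pradelski and Young's trade-off between welfare and stability, is speed-independent for such a procedure.

## 6. Proof of theorem 1

### Necessity

**Lemma 1.** *Fix a rule, a game $G$, a nonempty proper subset $S$ of its players, their speeds $r_S$, and $\eta>0$. If the other players are sufficiently slow, then for all $a$,*

$$w(G,r;a)\le w(G^{S,a},r_S;a_S)+\eta .$$

**Proof.** Choose $\tau$ so that, in each game $G^{S,a}$, the supremum in (1) for $a_S$ is within $\eta/2$ of its limit. Let the players outside $S$ be so slow that, with probability at least $1-\eta/2$, none of their clocks ticks before $\tau$.

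Condition on this event. If their initial actions differ from $a_{J\setminus S}$, then $a$ is not played before $\tau$. Otherwise the members of $S$ evolve exactly as in $G^{S,a}$. So from every initial state the expected share of $[0,\tau]$ spent at $a$ is at most $w(G^{S,a},r_S;a_S)+\eta$. The limit in (1) is an infimum over $\tau$, and the lemma follows. □

Suppose that a procedure implements $\varphi$. Let $a\in\varphi(G)$ and $G^{S,a}\in\mathcal D$, where $S\ne J$. Give the members of $S$ speed one, and choose the other speeds by applying lemma 1 to the $k$th rule with $\eta=1/k$. The profile $a$ is stochastically stable at these speeds. Hence $a_S$ is stochastically stable in $G^{S,a}$ and belongs to $\varphi(G^{S,a})$. This proves (i).

### Reduction to finitely many games

**Proposition.** *Let $\mathcal G$ be a finite set of generic games that is closed under reduction. Let $\psi$ assign to each game a possibly empty set of profiles, with $a_S\in\psi(G^{S,a})$ whenever $a\in\psi(G)$. Let $0<\alpha<1$. There are a finite-memory rule and a number $T$ with the following property. For each $G\in\mathcal G$ with $\psi(G)\neq\emptyset$, there is a map $z\mapsto c(z)$ from joint states onto $\psi(G)$ such that*

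$$P_z\big(a(t)=c(z)\big)\ge1-\alpha\quad\text{for all } z,\text{ all } r,\text{ and all } t\ge T/\min_{i\in J}r_i.\tag{2}$$

Under this rule, profiles in $\psi(G)$ have weight at least $1-\alpha$ and all others have weight at most $\alpha$, at all speeds. We deduce part (ii) of the theorem, taking $\alpha=1/(k+1)$ for the $k$th rule.

If $\mathcal D=\{G_1,G_2,\dots\}$, let $\mathcal G_k$ consist of $G_1,\dots,G_k$ and their reduced games. Put

$$\psi_k(G')=\{a_S:\ m\le k,\ a\in\varphi(G_m),\ G_m^{S,a}=G'\}.$$

This satisfies the hypothesis of the proposition. By consistency, $\psi_k(G_m)=\varphi(G_m)$ for $m\le k$, so the resulting procedure implements $\varphi$.

If $\varphi$ is robustly consistent, let $[\cdot]_k$ round payoffs to the nearest multiple of $1/k$ in $[-k,k]$. Let $\mathcal G_k$ consist of all generic games with such payoffs and with players among $1,\dots,k$. Put

$$\psi_k(G')=\{a_S:\ H\in\mathcal D,\ a\in\varphi(H),\ [H^{S,a}]_k=G'\}.$$

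Rounding commutes with reduction, so the hypothesis again holds. Fix $G\in\mathcal D$. For large $k$, the game $[G]_k$ belongs to $\mathcal G_k$, and every game that rounds to it is within $1/k$ of $G$. Thus $\psi_k([G]_k)=\varphi(G)$ for large $k$. It suffices to let the players apply the rule to their rounded payoffs.

It remains to prove the proposition. The rule works as follows. Each player slows himself down by a random factor, so that at most times the players are active on widely separated time scales. Each then treats the faster players as a machine to be examined. He learns their game from the frequencies of his own payoffs, adds himself to it, and chooses his action. Finally he disturbs the machine repeatedly until it settles where he wants it. Consistency ensures that it is able to settle there.

Let $n$ be the largest number of players in a game of $\mathcal G$.

### Separating the time scales

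**Pacemaker.** A player acts only at certain ticks, called *steps*, which come in *sessions* of $C\ge2$ steps. He carries a pair $(L,q)$ with $1\le L\le M$ and $1\le q\le C$, where $q$ is the number of his last step. At a tick he does the following, where $B\ge1$ is a further parameter.

- If $q<C$, he takes step $q+1$ with probability $2^{-L}$.
- If $q=C$, then with probability $2^{-L}/B$ he takes step 1 of a new session. On doing so he draws a new level $L'$ with probability proportional to $2^{-L'}$.

Pacemakers ignore payoffs. They are independent, irreducible, finite Markov chains. We call their joint path the *schedule*.

**Stratified.** The empty set is *stratified* on every time interval. A nonempty set $J$ is *stratified on* $(s,t)$ if some $i\in J$ satisfies two conditions:

- His last $C$ steps before $t$ form one whole session, at times $s<s_1<\dots<s_C<t$.
- The set $J\setminus\{i\}$ is stratified on $(s_q,s_{q+1})$ for $q=1,\dots,C$, where $s_{C+1}=t$.

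By induction, every member of a stratified set takes a step in the interval. The *order* $\sigma$ lists the players by the times of their last steps before $t$, earliest first. It begins with $i$, whom we call the *leader*, and continues with the order of $J\setminus\{i\}$ on $(s_C,t)$.

**Lemma 2.** *Given $C$ and $\eta>0$, there are $B$, $M$, and $T$ with the following property. For any set $J$ of at most $n$ players, any speeds, any initial states, and any $t\ge T/\min_{i\in J} r_i$, the set $J$ is stratified on $(0,t)$ with probability at least $1-\eta$.*

**Proof.** First let the pacemakers be stationary on the whole time axis. A *cycle* runs from the start of one session to the start of the next. The cycles of player $j$ form a stationary renewal process with spacing $X=2^LY/r_j$. Here $Y=E_1+\dots+E_{C-1}+BE_C$, the $E_q$ are independent unit exponentials, and $L$ is independent of them with $P(L=l)=2^{-l}/\gamma$ for a normalizing constant $\gamma$.

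We have $EX=M\,EY/(\gamma r_j)$. For $x>0$, summing a geometric series gives

$$xP(X\ge x)=\frac x\gamma\,E\sum_{l}2^{-l}\,\mathbf 1\Big\{2^{-l}\le\frac{Y}{r_jx}\Big\}\le\frac{2\,EY}{\gamma r_j}=\frac2M\,EX.\tag{3}$$

The factor $2/M$ does not involve the speed. This is the source of the uniformity.

Let the *age* $D_i(s)$ be the time since $i$'s latest session began. Call $i$ *settled* at $s$ if that session is complete, with steps $s_1,\dots,s_C$, and every gap $s_{q+1}-s_q$ is at least $\theta D_i(s)$, where $s_{C+1}=s$.

The session is complete with probability $B/(B+C-1)$. Given this and the level, time reversal shows that the gaps are independent exponentials with means proportional to $(1,\dots,1,B)$. So for any $\eta'>0$ we can choose $B$, and then $\theta>0$, such that $i$ is settled with probability at least $1-\eta'$. These choices do not depend on $M$ or on the speeds.

Say that $j$ *clashes* with $i$ at $s$ if, writing $D=D_i(s)$, we have $D_j(s)<D$ but $D_j(s')\ge\theta D$ for some $s'\in(s-D,s]$. The cycle of $j$ containing $s'$ then has length at least $\theta D$. If it also contains $s$, it begins in $(s-D,s]$. Otherwise it ends there. Given $i$'s pacemaker, the expected number of cycles of at least this length that begin in the interval is $D\,P(X\ge\theta D)/EX$. The same holds for those that end in it. By (3), a clash has probability at most $4/(\theta M)$.

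Call $(J,s)$ *sound* if $J$ is empty, or if its member $i$ of greatest age is settled, no other member clashes with him, and $(J\setminus\{i\},s_q)$ is sound for $q=2,\dots,C+1$. Ties in age have probability zero.

If $(J,s)$ is sound, then $J$ is stratified on $(s_0,s)$ for every $s_0<s-\max_{j\in J}D_j(s)$. This follows by induction, because the absence of clashes gives

$$D_j(s_{q+1})<\theta D_i(s)\le s_{q+1}-s_q\qquad\text{for all }j\ne i.$$

Let $e_m$ be the supremum, over speeds, of the probability that an $m$-player set is not sound at a fixed time. For each candidate $i$, the times $s_q$ are independent of the other pacemakers. Hence $e_0=0$ and

$$e_m\le m\Big(\eta'+\frac{4m}{\theta M}+Ce_{m-1}\Big).$$

Choosing $\eta'$ small and then $M$ large makes $e_m\le\eta/2$ for all $m\le n$.

Each pacemaker is now a fixed irreducible chain run at speed $r_i$. We can therefore choose $T$ such that, for $t\ge T/\min r_i$, two events hold together with probability at least $1-\eta/2$. Every pacemaker has coupled with a stationary copy by time $t/2$, and every copy has age less than $t/2$ at time $t$. If $(J,t)$ is also sound for the copies, then $J$ is stratified on $(t/2,t)$, and hence on $(0,t)$. □

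### Signals that do not depend on the order

A leader sees the faster players in an order that he does not know, and that may change from one observation to the next. We need signals that he can read regardless.

Let $\Phi(G)=\psi(G)$ if this set is nonempty. Otherwise let $\Phi(G)$ consist of one arbitrary profile. Fix a *default* element of each $\Phi(G)$. The *keeper* of a game is its lowest-numbered player. We define three finite sets for each $G\in\mathcal G$, starting with the largest games and working down. All games mentioned belong to $\mathcal G$.

- A *report on* $G$ consists of $G$ itself and one mode of each $H\succ G$ that has the same keeper as $G$.
- $\mathrm{Tag}(G)$ consists of the numbers $0,\dots,n$ and all reports on games $H\succ G$.
- A *mode* of $G$ is an element of $\mathrm{Mod}(G)=\Phi(G)\times(\mathrm{Tag}(G)\cup\{*\})$.

Choose positive probability vectors $p_i$ on $A_i$ such that, within each game, the products $p(x)=\prod_jp_j(x_j)$ are distinct. Almost any choice will do. Let $p_*$ be the smallest entry of these vectors.

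A *tag* is a report or one of the numbers $0,\dots,n$. Give each tag $\kappa$ a noise level $0<\varepsilon_\kappa\le\alpha/(3n)$, in such a way that the intervals

$$I_\kappa=[(p_*\varepsilon_\kappa)^n,\ \varepsilon_\kappa]$$

are disjoint. This is achieved by placing each level below the preceding interval.

**Ideal distribution.** Let $c\in\Phi(G)$, and let $\sigma=(i,\sigma')$ be an order of the players of $G$. Write $G_y$ for the reduced game in which $i$ is frozen at $y$. Let $c[y]=c_{-i}$ if $c_{-i}\in\Phi(G_y)$, and otherwise let $c[y]$ be the default of $G_y$.

The distribution $\mu^\sigma_{G,c,\varepsilon}$ is defined recursively. Player $i$ draws $y$ from

$$(1-\varepsilon)\delta_{c_i}+\varepsilon p_i,\tag{4}$$

where $\delta_{c_i}$ is the point mass at $c_i$. The other players, if there are any, then follow $\mu^{\sigma'}_{G_y,c[y],\varepsilon}$.

**Lemma 3.**

*a) If $c\in\psi(G)$, then $\mu^\sigma_{G,c,\varepsilon}(c)\ge1-n\varepsilon$.*

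*b) In any average of the distributions $\mu^\sigma_{G,c,\varepsilon_\kappa}$ over orders $\sigma$, the smallest probability of a profile lies in $I_\kappa$.*

*c) There are constants $\Lambda_0,\dots,\Lambda_n$ such that $\sum_{e=0}^n\Lambda_e\,\mu^\sigma_{G,c,\varepsilon_e}(x)=p(x)$ for all $G$, $c$, $\sigma$, and $x$.*

**Proof.** (a) By the hypothesis on $\psi$, we have $c[c_i]=c_{-i}\in\psi(G_{c_i})$. Induction gives $\mu^\sigma_{G,c,\varepsilon}(c)\ge(1-\varepsilon)^{|J|}$.

(b) Every profile has probability at least $(p_*\varepsilon_\kappa)^n$ in every order. A profile that differs from $c$ in all coordinates has probability at most $\varepsilon_\kappa$ in every order.

(c) The probability $\mu^\sigma_{G,c,\varepsilon}(x)$ is a polynomial in $\varepsilon$ of degree at most $n$, and its value at $\varepsilon=1$ is $p(x)$. Take the Lagrange coefficients $\Lambda_e=\prod_{f\ne e}(1-\varepsilon_f)/(\varepsilon_e-\varepsilon_f)$, where $f$ ranges over $0,\dots,n$. □

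### The rule

Besides his action and his pacemaker, a player has a *table* and a *notebook*.

The table holds a mode $\rho(G)$ for each game $G\in\mathcal G$ of which he is the keeper. At every step he compares his observed payoff with the payoffs he can receive in $G$. If it is not among them, he redraws $\rho(G)$ uniformly from $\mathrm{Mod}(G)$. Otherwise he leaves $\rho(G)$ alone.

The *true report* on $G$ is the report that lists the current entries $\rho(H)$. If $\rho(G)=(c,\kappa)$ with $\kappa\ne*$, the *instruction* of $G$ is $(c,\kappa)$. If $\rho(G)=(c,*)$, the instruction is $c$ together with the true report on $G$.

The keeper's payoffs in $G$ are among his payoffs in every $H\succeq G$. This gives the following property.

**Persistence.** While the players of $G$ face the game $G$, no entry $\rho(H)$ with $H\succeq G$ and the same keeper changes. In particular, the instruction of $G$ stays fixed.

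The notebook records the current session and is erased at step 1. Payoffs that occur in no game of $\mathcal G$ are all recorded as one symbol, so memory is finite.

A *trial at* $y$ takes $\ell+2$ steps. At the first, the player adopts some action other than $y$. At the second, he adopts $y$. At each of the next $\ell$, he keeps $y$ and records his payoff. Let $F(v)$ be the relative frequency of payoff $v$ in this record. He *reads* the tag $\kappa$ whose interval $I_\kappa$ is closest to the smallest positive value of $F$.

A session of player $i$ has three parts.

1. *Survey.* He runs $R$ trials at each $y\in A_i$. If every trial shows a single payoff, he concludes that he is in the one-player game with those payoffs.

   Otherwise, for each $y$, he examines the reports read at $y$ and picks one whose game has the fewest players. He takes that game to be $G_y$. For each payoff $v$ recorded at $y$ he computes
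   $$Q_y(v)=\frac{|\mathrm{Tag}(G_y)|+1}{R}\ \sum_{e=0}^n\Lambda_e\sum_{\substack{\text{trials at }y\\ \text{reading }e}}F(v).\tag{5}$$
   He takes $v$ to be $u_i(y,x)$, where $x$ is the profile of $G_y$ whose $p(x)$ is closest to $Q_y(v)$. The games $G_y$ and these payoffs determine his estimate of $G$.

2. *Choice.* He determines the instruction $(c,\kappa)$ of $G$. If he is its keeper, he uses his own table. If not, $G$ and $G_y$ have the same keeper, and a report that he picked in the survey lists all the entries he needs. He then draws $y$ from (4) with $\varepsilon=\varepsilon_\kappa$.

3. *Steering.* If he is alone, he adopts $y$. Otherwise he runs up to $R$ trials at $y$, stopping at the first success. A trial *succeeds* if he reads $\kappa$ and, in case $\psi(G_y)\ne\emptyset$, his most frequent payoff is $u_i(y,c[y])$. He then keeps $y$ until his next session.

Ties are broken in any fixed way. If these directions cannot be carried out, he keeps his current action until the next session. All sessions are padded to the common length $C=(\max_i|A_i|+1)R(\ell+2)$, where the maximum is over the players occurring in $\mathcal G$.

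**Lemma 4.** *For every $\zeta>0$ there are $R$ and $\ell$ with the following property. Let the players $J$ face $G\in\mathcal G$ during $(s,t)$. Condition on a schedule for which $J$ is stratified on $(s,t)$ with order $\sigma$, and on any state at time $s$. Let $(c,\kappa)$ be the instruction of $G$ in that state. Then the distribution of the profile just before $t$ is within $|J|\zeta$ of $\mu^\sigma_{G,c,\varepsilon_\kappa}$ in total variation.*

**Proof.** Let $\Delta$ be the smallest gap between two products $p(x)$ in the same game. Let

$$\Lambda=\max_G\big(|\mathrm{Tag}(G)|+1\big)\cdot\max_e|\Lambda_e|.$$

Choose $0<\xi<1/8$ such that $\Lambda\xi<\Delta/4$, and such that the intervals $I_\kappa$ are more than $2\xi$ from each other and from zero. We may assume $n\zeta\le\xi/2$. Conditioning on the schedule leaves all other random draws unaffected, because the pacemakers are autonomous.

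We use induction on $|J|$. A lone player identifies his game without error and is its keeper, so his action has exactly the distribution (4).

Now let $|J|>1$, let $i$ be the leader, and consider his last session. Between any two consecutive steps of it, and from its last step until $t$, the other players are stratified and face one of the games $G_y$. Their behavior depends only on their own payoffs, so the induction hypothesis applies on each of these intervals.

*Each trial has a fresh mode.* Between the first two steps of a trial at $y$, the keeper of $G_y$ takes at least one step while $i$ is not playing $y$. Since $G$ is generic, the payoff he sees is not among his payoffs in $G_y$. He therefore redraws $\rho(G_y)$. His last such step is fixed by the schedule, so the resulting mode is uniform and independent of everything before the trial. By persistence, this mode and the corresponding instruction $(c',\kappa')$ stay fixed for as long as $i$ keeps $y$.

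*Trials are accurate.* Let $\sigma_1,\dots,\sigma_\ell$ be the orders of $J\setminus\{i\}$ at the recording steps of a trial. They are fixed by the schedule. Put

$$\bar\mu=\frac1\ell\sum_{h=1}^\ell\mu^{\sigma_h}_{G_y,c',\varepsilon_{\kappa'}}.$$

Call the trial *accurate* if $|F(u_i(y,x))-\bar\mu(x)|\le\xi$ for all $x$.

Given the history up to $i$'s preceding step, the profile at the $h$th recording has a distribution within $\xi/2$ of $\mu^{\sigma_h}_{G_y,c',\varepsilon_{\kappa'}}$. Distinct profiles give $i$ distinct payoffs. By the Azuma–Hoeffding inequality, the trial is inaccurate with probability at most

$$2|A_J|\exp(-\ell\xi^2/8).\tag{6}$$

In an accurate trial every payoff $u_i(y,x)$ appears, and lemma 3(b) shows that $i$ reads $\kappa'$. If $\psi(G_y)\ne\emptyset$, lemma 3(a) shows that $u_i(y,c')$ has frequency at least $1-\alpha/3-\xi>1/2$.

*The survey is correct.* Fix $y$. The modes of the $R$ survey trials at $y$ are independent and uniform. Except with probability at most

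$$\big(1-1/|\mathrm{Mod}(G_y)|\big)^R,\tag{7}$$

one of them has second component $*$. Suppose that this happens and that all trials are accurate. Every report read at $y$ is then either a true report on $G_y$ or a report on a larger game. So $i$ picks a true report on $G_y$. By persistence, its entries for games $H\succeq G$ are those in force throughout $(s,t)$.

Next fix a profile $x$ of $G_y$. To each survey trial at $y$ attach the number $(|\mathrm{Tag}(G_y)|+1)\Lambda_e\bar\mu(x)$ if the second component of its mode is $e\in\{0,\dots,n\}$, and zero otherwise. Given the schedule, this number is a function of the mode of that trial alone. The $R$ numbers are thus independent and bounded in absolute value by $\Lambda$.

The two components of a uniform mode are independent, so lemma 3(c) shows that each number has mean $p(x)$. By Hoeffding's inequality, their average is within $\Delta/4$ of $p(x)$, except with probability at most

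$$2\exp\big(-R\Delta^2/(32\Lambda^2)\big).\tag{8}$$

If all trials are accurate, $Q_y(u_i(y,x))$ differs from this average by at most $\Lambda\xi<\Delta/4$. The payoff is then assigned to the right profile. Outside the events bounded in (6)–(8), therefore, $i$ identifies both $G$ and its instruction $(c,\kappa)$.

*Steering works.* The tag $\kappa$ either belongs to $\mathrm{Tag}(G)$ or is a report on $G$. In both cases it belongs to $\mathrm{Tag}(G_y)$ and is not a report on $G_y$. So $(c[y],\kappa)$ is a mode of $G_y$, and an accurate trial succeeds exactly when it has this mode. Here we use the fact that $\Phi(G_y)$ is a singleton when $\psi(G_y)$ is empty. The probability that $R$ trials are run and none has this mode is again at most (7).

*Conclusion.* The bounds (7) and (8) do not involve $\ell$, and the number of times they are used depends only on $\mathcal G$. Choose $R$ so that their total is at most $\zeta/2$ for every game and leader. Then choose $\ell$ so that (6), summed over all trials of a session, is at most $\zeta/2$.

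Generate $i$'s choice from a fresh uniform variable. Let $y^*$ be the action that this variable would yield under the true instruction, so that $y^*$ has exactly the distribution (4). Outside an event of probability at most $\zeta$, determined by the end of the session, $i$ finishes at $y^*$ and $\rho(G_{y^*})=(c[y^*],\kappa)$. Now apply the induction hypothesis on $(s_C,t)$. For every set $V$ of profiles,

$$P\big(a(t-)\in V\big)\le\zeta+\mu^\sigma_{G,c,\varepsilon_\kappa}(V)+(|J|-1)\zeta .$$

This is the required bound. □

To prove the proposition, apply lemma 4 with $\zeta=\alpha/(3n)$, which fixes $R$, $\ell$, and $C$. Then apply lemma 2 with $\eta=\alpha/3$, which fixes $B$, $M$, and $T$. Let $c(z)$ be the first component of $\rho(G)$ in state $z$. As $z$ varies, it takes every value in $\psi(G)$. Lemmas 2, 4, and 3(a) each contribute an error of at most $\alpha/3$, and (2) follows. Theorem 1 is proved. □

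## 7. Proofs of theorems 2 and 3

**Lemma 5.** *Let $a$ be an equilibrium of a generic game $G$. There is a generic game $H$ with one additional player, whose actions are $0$ and $1$, such that $(a,0)$ is the only equilibrium of $H$ and $H^{J,(a,0)}=G$. If $G\in\mathcal P$ and $a$ maximizes the potential, we can take $H\in\mathcal P$. If $a$ is best for every player of $G$, we can take $H\in\mathcal C$.*

**Proof.** Choose functions $d_i$ with $d_i(a_i)=0$ and $d_i>0$ elsewhere, such that $d(x)=\sum_id_i(x_i)$ is one-to-one and less than one. Choose $\beta>0$ and a function $g$ with $g(a)>0$ and $g<0$ elsewhere. Calling the new player $o$, put

$$u_i(x,0)=u_i(x),\qquad u_i(x,1)=-K-\beta d(x)\qquad(i\in J),$$

$$u_o(x,0)=g(x)-Kd(x),\qquad u_o(x,1)=-Kd(x).$$

For large $K$ this game is generic. Moreover, the old players' payoffs at $1$ lie below all their payoffs at $0$, and $(a,0)$ is the new player's best profile. This gives the claim about $\mathcal C$.

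The new player prefers $0$ exactly when $x=a$. When he plays $1$, each $a_i$ is strictly dominant. Hence $(a,0)$ is the only equilibrium.

Finally, suppose that $a$ uniquely maximizes a potential $\Pi$. Take $2\beta<\min_{x\ne a}(\Pi(a)-\Pi(x))$ and $g(x)=\Pi(x)-\Pi(a)+\beta+\beta d(x)$. Then $H$ has a potential equal to $\Pi(x)$ at $(x,0)$ and to $\Pi(a)-\beta-\beta d(x)$ at $(x,1)$. Its unique maximizer is $(a,0)$. □

*Part (i) of both theorems.* Consider the three properties of being an equilibrium, maximizing a potential, and being best for all players. Each passes from $a$ in $H$ to $a_J$ in $H^{J,a}$. If a profile fails to have one of them in $G$, the failure is witnessed by a strict inequality, which persists in nearby games. For potential games, note that a difference of potentials is a sum of at most $|J|$ payoff differences. All three solutions are therefore robustly consistent, and theorem 1 applies.

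*Part (ii) of both theorems.* Given $G$ and the relevant equilibrium $a$, take $H$ in the same class from lemma 5. Given speeds $r^k$ in $G$, use lemma 1 to choose speeds $\delta_k$ for the new player such that

$$w_k\big(H,(r^k,\delta_k);(a,0)\big)\le w_k(G,r^k;a)+1/k.$$

The procedure secures $NE$, so the weight of every other profile of $H$ tends to zero. The weights sum to at least one. Hence the left side tends to one, and so does $w_k(G,r^k;a)$.

*Part (iii) of theorem 2.* An implementable solution is consistent. If it picks the best action in one-player games, reduction to single players shows that it contains only equilibria. Its procedure thus secures $NE$, and by part (ii) the solution equals $NE$. □

## 8. Restoring efficiency

The impossibility of efficient selection rests on three features of the model: the number of players is unknown, the speed ratios are unrestricted, and the initial states are arbitrary. Removing any one of them removes the impossibility.

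Call $\varphi$ *upper semicontinuous* if, for each $G\in\mathcal D$, we have $\varphi(G')\subseteq\varphi(G)$ for all sufficiently close $G'\in\mathcal D$ with the same players. The equilibrium set of a generic game is locally constant, so the welfare-maximizing equilibria form such a solution. So does the full Pradelski–Young solution, which maximizes a continuous trade-off between welfare and stability when there is no equilibrium.

**Theorem 4.** *Let $\varphi$ be an upper semicontinuous solution on a class $\mathcal D$ of generic games.*

*i) If all games in $\mathcal D$ have the same number of players, a finite-memory procedure implements $\varphi$.*

*ii) There is a finite-memory procedure whose stochastically stable set in each $G\in\mathcal D$ is $\varphi(G)$ whenever the ratios $r^k_i/r^k_j$ are bounded.*

*iii) There is a finite-memory procedure, with a prescribed initial state for each player, under which the long-run share of time spent in $\varphi(G)$ tends to one in expectation for each $G\in\mathcal D$, uniformly in the speeds.*

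**Proof.** In case (i), a reduced game with the right number of players can only be the game itself. So $\varphi$ is robustly consistent.

For the other parts, take the rounded games $\mathcal G_k$ of section 6. Let the players apply the rule of the proposition to their rounded payoffs, with $\alpha=1/(k+1)$ and with $\psi(G')$ equal to the set of *all* profiles. Let $\varphi_k(G')$ be the union of $\varphi(G)$ over those $G\in\mathcal D$ that round to $G'$, or the set of all profiles if there are none. For each $G\in\mathcal D$ we have $\varphi_k([G]_k)=\varphi(G)$ for large $k$.

For (iii), start every entry $\rho(G')$ with its first component in $\varphi_k(G')$, and apply (2).

For (ii), modify the rule as follows. At each tick, with probability $\alpha/(k^2T)$, a player *resets* his table: he draws each entry $\rho(G')$ uniformly among the modes with first component in $\varphi_k(G')$. We may assume $T\ge1$.

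For large $k$ there are at most $k$ players and the speed ratios are at most $k$. An interval of length $T/\min r_i$ then contains a reset with probability at most $\alpha$. By (2), the profile at its end equals the first component of $\rho([G]_k)$ at its start with probability at least $1-2\alpha$. Only resets change that entry, so in the long run its first component is uniform on $\varphi(G)$. Profiles in $\varphi(G)$ thus have weight at least $1/|\varphi(G)|-2\alpha$, and all others have weight at most $2\alpha$. □

Part (i) needs the exact number of players. Example 1 shows that knowing it to be at most three is not enough.

## 9. Concluding remarks

A guarantee that holds at all speeds and from all initial states must also hold for each group of players while the rest stand still. For generic games, this is essentially the only restriction on speed-independent, completely uncoupled learning. Nash equilibrium and potential maximization meet it. Efficient equilibrium selection does not, because the best equilibrium of a whole system need not induce the best equilibrium of its parts. A designer who wants efficiency in all generic games must supply something further, and theorem 4 identifies three things that suffice.

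The rule we have constructed is an existence proof. Its memory and its time constant are enormous, and it relies on noiseless payoffs without ties and on Poisson clocks with constant rates. We have not treated clocks controlled by an adversary. On uncountable classes a gap remains between consistency and robust consistency. Finally, a procedure may secure a multi-valued target while choosing different points of it at different speeds. Theorem 1 gives a sufficient condition for securing such a target, and theorem 2 rules it out for refinements of Nash equilibrium on $\mathcal N$. A general characterization of this weaker notion remains open.
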